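# Testing for a Composite Mediator: Finite-Sample Validity and a Sharp Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a composite mediator is interpreted, one must know whether any combination of the candidate mediators transmits the exposure. The cosine test of He (2026) addresses this global null. Its validity was established for Gaussian errors as $n\to\infty$ with the number $p$ of mediators fixed, and it is inconsistent against an open set of alternatives. We prove that it has exact size for every design and every $2\le p\le n-2$, and remains asymptotically valid under four moments. A studentised version has null tails between those of the normal and Student laws at every null point, including when $p\ge n$. The proof extends the Hsu–Scheffé inequality from normal samples to spheres. We then determine the detection boundary for the global null, with its sharp constant when $p$ and $n-p$ diverge. One closed-form test, valid in finite samples, attains the boundary, and its largest asymptotic shortfall from the maximin power tends to zero with the level. Finally, we find the proportional limit of He's dual statistic and show that a single common factor can drive its type I error towards one.

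## 1 Introduction

Molecular studies measure thousands of variables that may lie between an exposure $A$ and an outcome $Y$. Given these measurements as an $n\times p$ matrix $X$, He (2026) finds the score $Xw$ with the largest indirect effect: $w$ bisects two fitted path vectors. A maximiser exists in every sample, so a test is needed to decide whether it reflects anything in the population.

**The testing objective.** The global null $H_0$ says that every score has zero indirect effect. With $\varphi$ the angle between the fitted path vectors, He's statistic is
$$T=\sqrt{p-1}\,\cot\varphi .$$
His main inferential result (Proposition 3) gives $T\Rightarrow t(p-1)$ under $H_0$, for Gaussian errors and fixed $p$. The law is exact when the outcome path is absent. His Proposition 4 shows that the power tends to one only when the population angle is far enough from $\pi/2$. Three questions are left open there: size control when $p/n$ has a limit in $(0,1)$, the dual test when the limit exceeds one, and non-Gaussian errors.

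### Related Work

**Tests of mediation.** The intersection–union test (IUT; Berger, 1982) applies an $F$-test to each path and ignores the angle. Miles and Chambaz (2021) and Liu and Lin (2026) obtain optimality results for scalar paths and for large collections of them. Lin et al. (2023) test the overall indirect effect under sparsity. Lahiry, Mukherjee and Sur (2026) treat it in the proportional regime with known error covariances. The overall effect is an inner product of the paths. It vanishes for orthogonal paths, although the best composite then has a nonzero effect.

**Behrens–Fisher bounds.** For two normal samples, Welch's (1938) statistic is dominated by Student's law with the smaller degrees of freedom (Hsu, 1938; Hájek, 1962; Mickey and Brown, 1966). Taraldsen (2026) studies the validity of the Behrens–Fisher solution. Scheffé (1943) obtains an exact pivot by pairing residuals. Our problem requires a bound for arbitrary fixed radii, whereas the classical bounds use chi-square radii. We prove it with a Stein equation (Stein, 1986).

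**Weak instruments.** The model is formally an instrumental-variable regression. Our decomposition resembles the score and overidentification statistics of Kleibergen (2005). Bekker and Kleibergen (2003) give finite-sample bounds, and Andrews, Moreira and Stock (2006) give invariant power envelopes, for a different null. We also use the mixed chi-square calibration of Kudô (1963). The $\sqrt p$ detection scale for a single vector is classical (Ingster and Suslina, 2003).

**Our contributions.**

*(i) Finite-sample inference.* We remove the asymptotics from He's size guarantee and give a nearly similar test for any number of mediators (Propositions 1 and 2).

*(ii) The open regimes.* We treat non-Gaussian errors and both proportional regimes (Propositions 3 and 5).

*(iii) Optimal detection.* We find the detection boundary and attain it with one test (Proposition 4). This test is consistent against every fixed alternative.

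## 2 Problem Setup

Centred vectors lie in $\mathcal E=\mathbf 1^\perp$, of dimension $N=n-1$. We condition on $X$ and use He's conditional model, with linear means as in his simulations:
$$A=\sigma_A(\mu_A+\eta),\qquad Y=\gamma A+\sigma_Y(\mu_Y+\varepsilon),\qquad \mu_A,\mu_Y\in\operatorname{col}(X).$$
All parameters are unknown. The global null is $H_0=H_A\cup H_Y$, where $H_A:\mu_A=0$ and $H_Y:\mu_Y=0$. Put
$$\lambda_A=\|\mu_A\|^2,\qquad \lambda_Y=\|\mu_Y\|^2,\qquad \lambda_{AY}=\mu_A^\top\mu_Y .$$
Each result uses one of the following assumptions.

- **A1** *(Gaussian errors)* $\eta$ and $\varepsilon$ are independent standard Gaussian vectors in $\mathcal E$.
- **A2** *(Spherical null)* For some $\gamma$, the vectors $A$ and $Y-\gamma A$ are independent, and one of them has a law invariant under orthogonal maps of $\mathcal E$. Both have almost surely nonzero projections on the two subspaces defined below.
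- **A3** *(Four moments)* $\eta$ and $\varepsilon$ are obtained by centring $2n$ independent variables with mean zero, variance one and uniformly bounded fourth moments.

A1 and $H_0$ together imply A2, which needs no model for the active path. Our statistics are unchanged by positive rescaling and by adding a multiple of $A$ to $Y$. In calculations we therefore take $\sigma_A=\sigma_Y=1$ and $\gamma=0$.

Let $\Pi_1$ be an orthogonal projection in $\mathcal E$ chosen from $X$ alone, and let $\Pi_2=I_{\mathcal E}-\Pi_1$. Write $k_i$ for the ranks, $d_i=k_i-1$ and $d=\min(d_1,d_2)$. In the *primal case*, $X$ has rank $p<N$ and $\Pi_1$ projects onto $\operatorname{col}(X)$. When $p$ is larger, $\Pi_1$ may project onto leading principal components of $X$.

We write $z_\alpha=\Phi^{-1}(1-\alpha)$, and $Q_A$ for the projection of $\mathcal E$ onto $A^\perp$.

## 3 Null Distributions in Finite Samples

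### 3.1 Geometric Reduction

Set $A_i=\Pi_iA$, $Y_i=\Pi_iY$ and $e_i=A_i/\|A_i\|$, and define
$$R=\frac{\|A_1\|}{\|A\|},\quad \rho=\frac{\|A_2\|}{\|A\|},\quad e=\rho e_1-Re_2,\quad x=e^\top Y,\quad W_i=\|Y_i\|^2-(e_i^\top Y)^2 .$$
The unit vector $e$ is orthogonal to $A$.

In the primal case let $Z=Q_AX$. Its column space is spanned by $e$ and the range of $\Pi_1-e_1e_1^\top$. He's angle is the angle between $Z(Z^\top Z)^{-1}X^\top A$ and the projection of $Y$ on $\operatorname{col}(Z)$. Since $Z^\top Z(X^\top X)^{-1}X^\top A=\rho^2X^\top A$, the first vector is a positive multiple of $e$. Hence
$$T=\frac{x}{\sqrt{W_1/d_1}}. \tag{1}$$

**Proposition 1 (Exact size of the cosine test).** *Assume A1 and the primal case, with $2\le p\le n-2$. At every point of $H_0$, $T$ is symmetric and*
$$P(|T|>c)\le P(|t(p-1)|>c)\qquad\text{for all }c>0,$$
*with equality on $H_Y$. The cosine test therefore has size exactly $\alpha$.*

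Under $H_A$, residualising on $A$ shrinks the signal in the numerator of (1) by the factor $\rho$. This can only make the test conservative. All proofs are in the Supplementary Material.

### 3.2 Studentisation

The numerator $x$ is a contrast between two subspaces that can have different variances. This suggests the *studentised cosine statistic*
$$T^*=\frac{x}{\sqrt{\rho^2W_1/d_1+R^2W_2/d_2}} .$$

**Proposition 2 (Null distribution of $T^*$).** *Assume A2, with arbitrary $p$, $X$ and $\Pi_1$.*

1. *If $d\ge2$, then for all $c>0$,*
$$P(|T^*|>c\mid R)\le P(|t(d)|>c).$$
2. *If $d\ge4$, then also $P(|T^*|>c\mid R)\ge 2\Phi(-c)$.*
3. *Let $d\ge1$. Given the data, let $O_1,O_2$ be independent uniform orthonormal $d$-frames in the ranges of $\Pi_1-e_1e_1^\top$ and $\Pi_2-e_2e_2^\top$. Then, exactly,*
$$\frac{\sqrt d\;x}{\|\rho\,O_1^\top Y-R\,O_2^\top Y\|}\sim t(d).$$

The test $|T^*|>t_{1-\alpha/2,d}$ thus rejects with probability between $\alpha-O(1/d)$ and $\alpha$ at every null point. At the dimensions of He's application ($n=38{,}383$, $p=2{,}916$), the range for $\alpha=0.05$ is $[0.0499,\,0.05]$. Item 3 uses auxiliary randomisation. In the primal case with $n\ge2p+1$, it gives an exact $t(p-1)$ pivot under both branches of the null.

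### 3.3 Non-Gaussian Errors and Proportional Growth

**Proposition 3 (Robustness).** *Assume A3 and $H_0$. Let $n\to\infty$ with $d\ge2$, and suppose that for $i=1,2$ and $\mu\in\{\mu_A,\mu_Y\}$,*
$$\max_j(\Pi_i)_{jj}=o(k_i),\qquad \|\Pi_i\mu\|_\infty^2=o\big(k_i+\|\Pi_i\mu\|^2\big). \tag{2}$$

1. *The $T^*$ test has limiting rejection probability at most $\alpha$. So does the cosine test in the primal case.*
2. *If $d\to\infty$, then $T^*\Rightarrow\mathcal N(0,1)$.*
3. *In the primal case with $d\to\infty$, $T\Rightarrow\mathcal N(0,1)$ under $H_Y$. Under $H_A$, if $p/n\to y\in[0,1]$ and $\lambda_Y/(p+\lambda_Y)\to\nu$, then*
$$T\Rightarrow\mathcal N(0,\,1-y\nu).$$

The leverage condition in (2) is automatic when $d\to\infty$. The other condition prevents one observation from dominating a signal. The factor $1-y\nu$ quantifies the conservativeness seen in He's simulations, and $T^*$ removes it.

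## 4 A Global Test Attaining the Detection Boundary

The cosine uses only the directions of the paths, and the IUT uses only their lengths. We combine the two. Put
$$F_A=\frac{\|A_1\|^2/k_1}{\|A_2\|^2/k_2},\qquad F_Y=\frac{W_1/d_1}{W_2/d_2},\qquad T_Y=\frac{x}{\sqrt{(W_1+W_2)/(N-2)}} .$$
The *normal score* of a statistic $S$ relative to a distribution function $F$ is $\Phi^{-1}(F(S))$. Define two pairs of scores:

- $\mathbf z_A$ consists of the scores of $F_A$ and $T^*$, relative to $F(k_1,k_2)$ and $t(d)$.
- $\mathbf z_Y$ consists of the scores of $F_Y$ and $T_Y$, relative to $F(d_1,d_2)$ and $t(N-2)$.

Write $\|\mathbf z\|_+^2=\max(z_1,0)^2+z_2^2$. The *combined test* rejects when
$$\min\{\|\mathbf z_A\|_+,\|\mathbf z_Y\|_+\}>c_\alpha,\qquad \tfrac12P(\chi_1^2>c_\alpha^2)+\tfrac12P(\chi_2^2>c_\alpha^2)=\alpha .$$
For example, $c_{0.05}^2\approx5.14$. The test costs one least-squares factorisation.

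In the primal case put $\ell=N-p$, $\kappa=pN/\ell$ and $\xi^2=\lambda_{AY}^2/(p+\lambda_A)$. Define
$$\Delta_A^2=\frac{\lambda_A^2}{2\kappa}+\frac{\lambda_{AY}^2}{\kappa+\lambda_Y},\qquad
\Delta_Y^2=\frac{(\lambda_Y-\xi^2)^2}{2\kappa}+\frac{\ell\,\xi^2}{N+\lambda_A},\qquad
\Delta=\min(\Delta_A,\Delta_Y).$$

Let $\Theta(\lambda)$ be the set of alternatives with a given $\lambda=(\lambda_A,\lambda_Y,\lambda_{AY})$. Under A1 the combined test has constant power $\mathcal P(\lambda)$ on this set. Let $\mathcal P^*(\lambda)$ be the supremum, over all level-$\alpha$ tests, of the smallest power on $\Theta(\lambda)$. The competing tests may depend on $\lambda$.

**Proposition 4 (Validity and optimality).** *Fix $\alpha\in(0,1/2)$. Under A2 with $d\ge2$, the combined test has level $\alpha$ in every sample.*

*Now assume A1 and the primal case. Along any sequence of designs and alternatives with $p\ge3$ and $n-p\to\infty$, the following hold.*

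1. *(Boundary.) If $\Delta\to\infty$, then $\mathcal P(\lambda)\to1$. If $\Delta$ is bounded, then $\limsup\mathcal P^*(\lambda)<1$.*
2. *(Sharp constant.) If also $p\to\infty$, then*
$$\Phi(\Delta_A-c_\alpha)+\Phi(\Delta_Y-c_\alpha)-1-o(1)\le\mathcal P(\lambda)\le\mathcal P^*(\lambda)\le\Phi(\Delta-z_\alpha)+o(1).$$
3. *(Uniform near-optimality.) If also $p\to\infty$, then*
$$\mathcal P^*(\lambda)-\mathcal P(\lambda)\le\sqrt{2/\pi}\,(c_\alpha-z_{2\alpha})+o(1).$$

The proof reduces each branch of the null to a bivariate Gaussian shift, of length $\Delta_A$ or $\Delta_Y$.

Since $z_{2\alpha}\le c_\alpha\le\sqrt{2\log(1/\alpha)}$, the gap $c_\alpha-z_{2\alpha}$ tends to zero with $\alpha$. The transition in power therefore occurs at $\Delta=\sqrt{2\log(1/\alpha)}+O(1)$. By item 3, one test approaches the maximin power for all $\lambda$ simultaneously. The cosine test and the IUT each fall short by $1-\alpha$ along some sequence (Section S5).

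For fixed $p$, fixed nonzero regression coefficients on both paths and $X^\top X/n\to\Sigma\succ0$, we have $\Delta\to\infty$ at every angle. The threshold in He's power result is thus a feature of his statistic.

When $p/n\to y\in(0,1)$, orthogonal paths are detectable exactly when $\min(\lambda_A,\lambda_Y)\gg\sqrt n$. For parallel paths with $\lambda_A\asymp n$, it suffices that $\lambda_Y\to\infty$.

## 5 The Dual Test for $p\ge n$

Suppose $K=XX^\top$ is invertible on $\mathcal E$. He's dual path vectors are $(Q_AKQ_A)^+KA$ and $Q_AY$. Let $\tilde\varphi$ be their angle and put $\tilde T=\sqrt{N-2}\cot\tilde\varphi$. His degrees of freedom differ by one because they do not account for centring, which affects neither conclusion below.

**Proposition 5 (Null behaviour of the dual statistic).** *Assume A1 and $H_A$.*

1. *Let $n\ge4$ be fixed. Let the columns of $X$ be a fixed $f\in\mathcal E\setminus\{0\}$ plus independent standard Gaussian vectors in $\mathcal E$, and let $\mu_Y$ be $b$ times the average column. As $p\to\infty$, the rejection probability of the dual test has a limit, and this limit tends to one as $b\to\infty$.*
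2. *Before centring, let the rows of $X$ be independent $\mathcal N(0,I+(\omega-1)uu^\top)$, with $\|u\|=1$ and $\omega>0$ fixed. Let $\mu_Y\propto Xu$. If $p/n\to y>1$ and $\lambda_Y/(n+\lambda_Y)\to\nu$ in probability, then*
$$\tilde T\Rightarrow\mathcal N\!\left(0,\;1-\nu+\nu\,\frac{(y-1)(y-1+\omega^2)}{(y-1+\omega)^2}\right).$$

Item 1 shows that the $H_A$ part of He's Proposition 5(i) is false without further conditions on $X$. In item 2, isotropic mediators give variance $1-\nu/y$. The test is asymptotically liberal exactly when $\nu>0$ and $(y-2)\omega>2(y-1)$.

The $T^*$ test and the combined test remain valid in both examples. For signals in the range of $\Pi_1$, the power bounds of Proposition 4 apply with $k_1$ in place of $p$. Some restriction on the signals is unavoidable: if $\operatorname{col}(X)=\mathcal E$, then $\mathcal P^*(\lambda)=\alpha$ for every $\lambda$ (Section S5).

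## 6 Conclusion

The primal cosine test is valid at every sample size, and studentising it gives a nearly similar test in any dimension. Combining it with the lengths of the paths attains the detection boundary.

**Limitations.** The power theory assumes Gaussian errors. Proposition 3 covers $T$ and $T^*$, but not the $F$-statistics in the combined test. The bound in Proposition 4(3) decreases slowly with $\alpha$, and we do not claim exact optimality at a fixed level.

**Future directions.** Natural next steps are a moment-robust version of the combined test and confidence intervals for the maximal indirect effect.

## Supplementary Material

### S1 Proof of Proposition 1

Let $\tau=e_1^\top\mu_Y$ and $\Lambda=\lambda_Y-\tau^2$. In the primal case under A1, given $A$,
$$x\sim\mathcal N(\rho\tau,1),\qquad W_1\sim\chi^2_{d_1}(\Lambda),\qquad W_2\sim\chi^2_{d_2}, \tag{3}$$
independently. Under $H_Y$, (1) gives $T\sim t(d_1)$.

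Given $A$, the variable $e_1^\top Y\sim\mathcal N(\tau,1)$ is also independent of $W_1$. The absolute value of a unit-variance normal variable increases stochastically with its absolute mean. As $\rho\le1$,
$$P(|T|>c\mid A)\le P\big(|e_1^\top Y|>c\sqrt{W_1/d_1}\,\big|\,A\big).$$
Under $H_A$, $e_1$ is uniform on the unit sphere of $\operatorname{col}(X)$ and independent of $Y$. The right side therefore has expectation $P(|t(d_1)|>c)$. Symmetry under $H_A$ follows by replacing $A$ with $-A$. ∎

### S2 An inequality on two spheres

**Lemma S1.** *Let $d=\min(d_1,d_2)\ge2$ and $b_1,b_2>0$. Let $U_1,U_2$ be independent with densities $g_i(u)\propto(1-u^2)^{d_i/2-1}$ on $(-1,1)$. Put*
$$D^2=\sum_i\frac{b_i^2(1-U_i^2)}{d_i},\qquad S=\frac{b_1U_1+b_2U_2}{D}.$$
*Then $P(|S|>c)\le P(|t(d)|>c)$ for all $c>0$. If $d\ge4$, then also $P(|S|>c)\ge2\Phi(-c)$.*

*Proof.* Define
$$w_i=\frac{b_i^2(1-U_i^2)}{d_iD^2}\in[0,1],\qquad C=\sum_i\frac{w_ib_iU_i}{d_iD}.$$
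Both $|S|$ and $|C|$ are bounded by a constant times $1/D$. This is integrable, because $g_1$ is bounded.

*Step 1: reflection.* Let $G$ be bounded, odd and nonnegative on $(0,\infty)$. We claim that
$$E[(S/d-C)G(S)]\ge0,\qquad\text{and}\qquad E[C\,G(S)]\ge0\ \text{ if }d\ge4. \tag{4}$$
Each expectation is a sum of two terms $E[b_iU_i\omega_iG(S)]$. In the first, $\omega_i=(1/d-w_i/d_i)/D$. In the second, $\omega_i=w_i/(d_iD)$.

It suffices to treat $i=1$. By the symmetry $(U_1,U_2)\mapsto-(U_1,U_2)$, the term equals twice its restriction to $\{S>0\}$.

Fix $|U_1|=u\in(0,1)$, and put $m=b_1u$ and $a=b_1^2(1-u^2)/d_1$. Then $D$ and $\omega_1$ are even functions of $v=U_2$, and $D$ decreases in $|v|$. In the two cases, $H(v)=\omega_1Dg_2(v)$ equals
$$\Big(\frac1d-\frac{a}{d_1D^2}\Big)g_2(v)\qquad\text{or}\qquad\frac{a\,g_2(v)}{d_1D^2}.$$
Both are nonnegative and nonincreasing in $|v|$. For the second, use $d_2\ge4$ and the fact that $(1-v^2)/D^2$ decreases in $|v|$.

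The two equally likely signs of $U_1$ give $S_\pm(v)=(b_2v\pm m)/D(v)$, with
$$S_\pm'=\frac{b_2}{D}\Big(1+\frac{b_2vS_\pm}{d_2D}\Big).$$
Changing variables,
$$\int_{S_\pm>0}\omega_1g_2\,G(S_\pm)\,dv=\int_0^\infty G(s)\sum_{v:\,S_\pm(v)=s}\frac{H(v)}{b_2\,|1+b_2vs/(d_2D(v))|}\,ds .$$
We must show that the $+$ integral is at least the $-$ integral.

For $s>0$, the equation $S_-(v)=s$ has at most one root $v_-$, and $v_->0$. If it exists, then $S_+(-v_-)=-s$ and $S_+(v_-)>s$. So $S_+(v_+)=s$ for some $|v_+|<v_-$. Now $H(v_+)\ge H(v_-)$ and $|v_+|/D(v_+)\le v_-/D(v_-)$. The summand at $v_+$ is therefore at least the summand at $v_-$, which proves (4).

*Step 2: integration by parts.* Since $\{(1-u^2)g_i\}'=-d_iug_i$, every Lipschitz $F$ satisfies
$$E[(1-U_i^2)F'(U_i)]/d_i=E[U_iF(U_i)].$$
Let $f$ be bounded, Lipschitz and piecewise smooth, with $q(s)=(sf(s))'$ bounded. Apply the identity to $b_if(S)/D$ as a function of $U_i$, and sum over $i$.

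The operator $L=\sum_ib_i(1-U_i^2)d_i^{-1}\partial_i$ satisfies $L(SD)=D^2$ and $LD=-CD^2$. Hence $L(f(S)/D)=f'(S)(1+SC)+f(S)C$, and
$$E[f'(S)-Sf(S)+C\,q(S)]=0. \tag{5}$$

*Step 3: the Stein equation.* For $j\in\{d,\infty\}$, let $h$ and $\bar F$ be the density and upper tail of $t(j)$. Put $J=(1+s^2/j)h$, so that $J'=-(1-1/j)sh$. With $a_0=2\bar F(c)$, the odd function
$$f(s)=\frac1{J(s)}\int_0^s\big(\mathbf 1\{|r|>c\}-a_0\big)h(r)\,dr$$
solves $f'-sf+sq/j=\mathbf 1\{|s|>c\}-a_0$.

We show that $q\le0$ on the positive axis. On $(0,c)$, the function $-sf=a_0s(1/2-\bar F)/J$ is increasing. On $(c,\infty)$, we have $-sf=(1-a_0)s\bar F/J$.

Differentiation, using $J-sJ'=(1+s^2)h$, verifies that
$$\bar F(s)-\frac{sJ(s)}{1+s^2}=\int_s^\infty\frac{2J(r)}{(1+r^2)^2}\,dr.$$
Consequently, for $s>0$,
$$\Big(\frac{s\bar F}{J}\Big)'=\frac{h(s)(1+s^2)}{J(s)^2}\int_s^\infty\frac{2J(r)}{(1+r^2)^2}\,dr\in[0,\pi],$$
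where the upper bound uses $h\le J$ and the monotonicity of $J$. Thus $f$, $f'$ and $q$ are bounded, and $G=-q$ is admissible in (4).

By (5),
$$P(|S|>c)-a_0=-E[(S/j-C)G(S)].$$
By (4), this is nonpositive for $j=d$. It is nonnegative for $j=\infty$ when $d\ge4$. ∎

### S3 Proof of Proposition 2

Let $U_i=e_i^\top Y_i/\|Y_i\|$. A spherical vector has independent uniform directions in the two subspaces, independent of the lengths of its projections. Under A2, condition on those two lengths and on the whole of the other vector. Then $U_1,U_2$ are independent with densities $g_1,g_2$.

With $b_1=\rho\|Y_1\|$ and $b_2=R\|Y_2\|$,
$$T^*=\frac{b_1U_1-b_2U_2}{\{\sum_ib_i^2(1-U_i^2)/d_i\}^{1/2}}. \tag{6}$$
The conditioning fixes $R$, $b_1$ and $b_2$, so Lemma S1 gives items 1 and 2.

Under the same conditioning, the vectors $(e_i,O_i)^\top Y$, $i=1,2$, are independent, spherical in $\mathbb R^{d+1}$ and atomless. Their combination with weights $\rho$ and $-R$ is therefore spherical and almost surely nonzero. Its first coordinate is $x$, which gives item 3. ∎

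### S4 Proof of Proposition 3

It suffices to argue along subsequences. We may assume that one branch of the null holds throughout, and that each $k_i$ is constant or diverges. Put $s_{i,\bullet}^2=k_i+\|\Pi_i\mu_\bullet\|^2$ for $\bullet\in\{A,Y\}$, and
$$\Xi=\big(\|A_i\|/s_{i,A},\ \|Y_i\|/s_{i,Y},\ \sqrt{k_i}\,U_i\big)_{i=1,2}.$$
We show that, along a further subsequence, $\Xi$ has a limit law that does not depend on the error distributions.

If $k_i\to\infty$, the moment bound gives $\operatorname{Var}\|\Pi_i\varepsilon\|^2=O(k_i)$ and $E\sum_j(\Pi_i\varepsilon)_j^4=O(k_i)$, and likewise for $\eta$. So the two normalised lengths tend to one in probability. By (2), the unit vectors $A_i/\|A_i\|$ and $Y_i/\|Y_i\|$ tend to zero in supremum norm, in probability.

If $k_i$ is constant, choose an orthonormal basis of the range of $\Pi_i$. By (2), its entries tend uniformly to zero.

Condition on the errors of the other path, and apply Lyapunov's theorem to the errors of the null path. Take their inner products with the other path's unit vector in each growing block, and with the basis in a constant block. These are asymptotically independent standard normals. In a constant block, the coordinates of the other error vector are also asymptotically standard normal, independently of these.

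Along a further subsequence, the numbers $1/s_{i,\bullet}$ converge, as do the coordinates of $\Pi_i\mu_\bullet/s_{i,\bullet}$ in a constant block. This proves the claim. In the limit, the normalised lengths are positive and $|U_i|<1$ almost surely.

By (6), $T^*$ is a continuous function of $\Xi$, of the $1/k_i$, and of the direction of the deterministic vector
$$\big(s_{2,A}s_{1,Y}/\sqrt{d_1},\ \ s_{1,A}s_{2,Y}/\sqrt{d_2}\big).$$
We may assume that this direction converges. In the primal case,
$$T=T^*\Big(\rho^2+R^2\,\frac{W_2/d_2}{W_1/d_1}\Big)^{1/2}. \tag{7}$$
The last factor depends continuously on $\Xi$, on the $1/k_i$, on $s_{1,A}/s_{2,A}\in[0,\infty]$ and on the bounded sequence $p/(p+\lambda_Y)$.

Hence $T^*$ and $T$ have the same subsequential limits as under Gaussian errors. Propositions 1 and 2 bound the tails of these limits by those of a continuous Student or normal law, which proves item 1.

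If $d\to\infty$, the limit of $T^*$ is a unit-norm combination of two independent standard normals. This proves item 2. The square of the last factor in (7) tends to $1$ under $H_Y$, and to $1-y+y(1-\nu)$ under $H_A$. This proves item 3. ∎

### S5 Proof of Proposition 4

**Level.** Suppose $A$ is spherical. The first coordinate of $\mathbf z_A$ is standard normal and is a function of $R$. Given $R$, Proposition 2 shows that the absolute value of the second coordinate is dominated by $|\mathcal N(0,1)|$. Hence $P(\|\mathbf z_A\|_+>c_\alpha)\le\alpha$.

Suppose instead that $Y$ is spherical. Given $A$, the direction of $Q_AY$ is uniform. Thus $F_Y$ and $T_Y$ are independent with their reference laws, and $P(\|\mathbf z_Y\|_+>c_\alpha)=\alpha$. Rejection requires both events, so the level is $\alpha$.

**Invariance.** Consider the group generated by the orthogonal maps of the two subspaces and the maps $(A,Y)\mapsto(aA,\,bY+b'A)$ with $a,b>0$. It preserves $H_0$ and is transitive on $\Theta(\lambda)$. It is the product of a compact and a solvable group, hence amenable.

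The Hunt–Stein theorem then shows that every test can be replaced by an invariant one, with no larger size and no smaller minimum power on $\Theta(\lambda)$ (Lehmann and Romano, 2005, Section 8.5; Bondar and Milnes, 1981). Taking the two Gram matrices of $(A_i,Y_i)$ and then removing the shear and the scales shows that
$$M=(R,\ x/\sqrt{W_2},\ W_1/W_2)$$
is a maximal invariant. It is equivalent to $(R,F_Y,T_Y)$.

If $\operatorname{col}(X)=\mathcal E$, we may use all orthogonal maps of $\mathcal E$. The group is then transitive on linearly independent pairs $(A,Y)$. Invariant tests are constant, which proves the last claim of Section 5.

**Preliminaries.** By symmetry take $\lambda_{AY}\ge0$. Pass to subsequences on which $p$ is constant or diverges, and on which every scalar sequence used below has a limit in $[0,\infty]$. Note that $\kappa/p^2=1/p+1/\ell$.

We use the following local limit theorem, where TV denotes total variation:
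$$\sup_{\Lambda\ge0}\ \mathrm{TV}\big(\chi_j^2(\Lambda),\ \mathcal N(j+\Lambda,\,2j+4\Lambda)\big)\to0\qquad(j\to\infty). \tag{8}$$
Indeed, the standardised characteristic functions converge pointwise. Before standardisation their modulus is $(1+4t^2)^{-j/4}\exp\{-2\Lambda t^2/(1+4t^2)\}$, which makes the standardised tails uniformly integrable. Fourier inversion and Scheffé's lemma give (8).

Let $F$ be noncentral $F(j,m)$ with noncentrality $\Lambda$, and call $L=(2/j+2/m)^{-1/2}\log F$ its *standardised logarithm*. Suppose $j,m\to\infty$ and $\Lambda/\sqrt{2j(j+m)/m}\to\delta$. By (8):

- If $\delta<\infty$, then $L\to\mathcal N(\delta,1)$ in TV, and $L$ differs from the normal score of $F$ by $o_P(1)$.
- If $\delta=\infty$, the score tends to infinity in probability. This also holds for fixed $j$.

Write $L_A,L_Y$ for the standardised logarithms of $F_A,F_Y$.

Put $G=A^\top\mu_Y/\sqrt{\lambda_Y}\sim\mathcal N(g,1)$, where $g=\lambda_{AY}/\sqrt{\lambda_Y}\le\sqrt{\lambda_A}$. Then $\|A_1\|^2-G^2\sim\chi^2_{p-1}(\lambda_A-g^2)$ is independent of $G$. In (3),
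$$\tau=\frac{\sqrt{\lambda_Y}\,G}{\|A_1\|},\qquad \Lambda=\lambda_Y\frac{\|A_1\|^2-G^2}{\|A_1\|^2}.$$
Write $a\approx b$ if $a/b$ is tight in $(0,\infty)$ and tends to one in probability when $p\to\infty$. Then
$$\|A_1\|^2\approx p+\lambda_A,\qquad \rho^2\approx\frac{\ell}{N+\lambda_A},\qquad \Lambda\approx\lambda_Y-\xi^2\ge\frac{p\lambda_Y}{p+\lambda_A}. \tag{9}$$

**Lemma S2.** *Let $\bullet\in\{A,Y\}$.*

*(a) If $\Delta_\bullet\to\infty$, then $\|\mathbf z_\bullet\|_+\to\infty$ in probability.*

*(b) Suppose $\Delta_\bullet$ is bounded and $p\to\infty$. There are $\delta\in[0,\infty)^2$ with $\|\delta\|=\lim\Delta_\bullet$, a sequence of points of $H_\bullet$, and random vectors $V$ with the following properties. Under the alternative, $\mathbf z_\bullet-V\to0$ in probability. Up to $o(1)$ in TV, $V$ has law $\mathcal N(\delta,I_2)$ under the alternative and $\mathcal N(0,I_2)$ under the null, and the conditional law of $M$ given $V$ is the same under both.*

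*Proof for the outcome path.* If $(\lambda_Y-\xi^2)/\sqrt\kappa\to\infty$, then (3) and (9) show that the score of $F_Y$ diverges. Otherwise $\Lambda=O_P(\sqrt\kappa)=O_P(p)$, and (9) gives
$$\rho\tau=\frac{\rho\lambda_{AY}}{\|A_1\|}+O_P\big(\kappa^{1/4}p^{-1/2}\big),\qquad \Big(\frac{\rho\lambda_{AY}}{\|A_1\|}\Big)^2\approx\frac{\ell\xi^2}{N+\lambda_A}. \tag{10}$$
The remainder is $O_P(1)$, and is $o_P(1)$ if $p\to\infty$. The denominator of $T_Y$ is $O_P(1)$, and tends to one if $p\to\infty$. This proves (a).

For (b), take $V=(L_Y,T_Y)$ and the null point with the same $\mu_A$ and with $\mu_Y=0$. Put
$$\delta=\lim\Big(\frac{\lambda_Y-\xi^2}{\sqrt{2\kappa}},\ \xi\sqrt{\frac{\ell}{N+\lambda_A}}\Big).$$
Given $(A,W_1,W_2)$, the statistic $T_Y$ is normal, with mean tending to $\delta_2$ and variance tending to one. So the conditional law of $V$ given $A$ tends to $\mathcal N(\delta,I_2)$ in TV, in probability. Under the null it tends to $\mathcal N(0,I_2)$. The remaining invariant $R$ is a function of $A$ and has the same law under both. This proves (b).

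*Proof for the treatment path.* If $\lambda_A/\sqrt\kappa\to\infty$, the score of $F_A$ diverges. Assume therefore that $\lambda_A=O(\sqrt\kappa)$. For constant $p$ this makes $\Delta_A$ bounded, since $\lambda_{AY}^2\le\lambda_A\lambda_Y$. So we may take $p\to\infty$.

Then $\lambda_A=o(p)$ and $\xi^2=o(\lambda_Y)$. From (3) and (9),
$$\frac{\rho}{\|A_1\|}\approx\kappa^{-1/2},\qquad \rho^2\frac{W_1}{d_1}+R^2\frac{W_2}{d_2}\approx1+\frac{\lambda_Y}{\kappa}. \tag{11}$$
Hence $T^*=(1+o_P(1))\lambda_{AY}/\sqrt{\kappa+\lambda_Y}+O_P(1)$, which proves (a).

For (b), put
$$\delta=\lim\Big(\frac{\lambda_A}{\sqrt{2\kappa}},\ \frac{\lambda_{AY}}{\sqrt{\kappa+\lambda_Y}}\Big).$$
We have $G^2-g^2=O_P(1+g)=o_P(\sqrt p)$. By (8), we may treat $G$ as independent of $(\|A_1\|,\|A_2\|)$ at a cost of $o(1)$ in TV. The same holds when $\mu_A=0$. There are two cases.

*Case 1: $\lambda_Y/\kappa\to\infty$.* Here $g\to\delta_2$. Take $V=(L_A,\sqrt p\,G/\|A_1\|)$ and the null point with $\mu_A=0$ and the same $\mu_Y$. Conditioning on the two lengths shows that $V$ has the required limits.

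The vector $V$ determines $\rho$ and $\tau$. By (3), it therefore determines the conditional law of $M$, in the same way under both hypotheses. By (11), $T^*=G+o_P(1)=V_2+o_P(1)$.

*Case 2: $\lambda_Y/\kappa\to\omega<\infty$.* Take the null point with $\mu_A=0$ and with $\mu_Y$ rescaled to squared length $\lambda'=\lambda_Y-\xi^2\sim\lambda_Y$.

Under the alternative, $\tau=\xi+O_P(\sqrt{\lambda_Y/p})$. Since $\lambda_{AY}+\sqrt{\lambda_Y}=O(\sqrt\kappa)=o(p)$,
$$\Lambda-\lambda'=\xi^2-\tau^2=\sqrt{\lambda_Y}\;O_P\Big(\frac{\lambda_{AY}+\sqrt{\lambda_Y}}{p}\Big)=o_P(\sqrt{\lambda_Y}).$$
Under the null, $\Lambda-\lambda'=O_P(\lambda'/p)=o_P(\sqrt{\lambda_Y})$ as well. By (8), under either hypothesis we may replace $(W_1,W_2)$ by an independent $\chi^2_{d_1}(\lambda')$ and $\chi^2_{d_2}$ pair that is independent of $(A,x)$.

Take $V=(L_A,\,x/\sqrt{1+\omega})$. Now $x$ is $\rho\sqrt{\lambda_Y}\,G/\|A_1\|$ plus an independent standard normal. Given the two lengths it is normal, with mean tending to $\delta_2\sqrt{1+\omega}$ and variance tending to $1+\omega$. Under the null the mean is zero and the variance has the same limit. Finally, (11) gives $T^*=V_2+o_P(1)$. ∎

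**Items 2 and 3.** Fix a path with $\Delta_\bullet$ bounded. Put $u=\delta/\|\delta\|$, or $u=(1,0)$ if $\delta=0$. Since $u_1\ge0$, we have $\|\mathbf z\|_+\ge u^\top\mathbf z$. Lemma S2 gives
$$P(\|\mathbf z_\bullet\|_+>c_\alpha)\ge\Phi(\Delta_\bullet-c_\alpha)-o(1).$$
By part (a), this also holds when $\Delta_\bullet\to\infty$. A union bound gives the lower bound in item 2.

By part (b), an invariant level-$\alpha$ test $\phi$ corresponds to a test $\psi(V)$ of $\mathcal N(0,I_2)$ with level $\alpha+o(1)$. By the Neyman–Pearson lemma its power is at most $\Phi(\Delta_\bullet-z_\alpha)+o(1)$. This gives the upper bound.

Enlarge $\psi$ so that it also rejects whenever $u^\top V>c_\alpha$. The enlarged test has level at most $2\alpha+o(1)$, so its power is at most $\Phi(\|\delta\|-z_{2\alpha})+o(1)$. Subtracting the probability of $\{u^\top V>c_\alpha\}$ gives
$$E\big[\phi\,\mathbf 1\{\|\mathbf z_\bullet\|_+\le c_\alpha\}\big]\le\Phi(\|\delta\|-z_{2\alpha})-\Phi(\|\delta\|-c_\alpha)+o(1)\le\frac{c_\alpha-z_{2\alpha}}{\sqrt{2\pi}}+o(1).$$
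When $\Delta_\bullet\to\infty$, the left side tends to zero. Summing over the two paths proves item 3.

**Item 1.** Lemma S2(a) gives the first assertion. Item 2 gives the second when $p\to\infty$. It remains to consider constant $p$, for which $\kappa$ is bounded.

If $\Delta_A$ is bounded, so is $\lambda_A$. The alternative is then a Gaussian shift of bounded length from a point of $H_A$.

If $\Delta_Y$ is bounded, then $\rho^2\tau^2+\Lambda=O_P(1)$ by (9) and (10). Given $A$, the vector $Q_AY$ is a Gaussian shift of length $O_P(1)$ from its law under $H_Y$. Invariant tests depend only on $(A,Q_AY)$.

In both cases the null is contiguous to the alternative. Power tending to one would force the null rejection probability to tend to one, which is impossible. ∎

**The two earlier tests.** Let $p/n\to y\in(0,1)$. In both of the following examples $\Delta\to\infty$.

- If $\lambda_A=\lambda_Y=p^{3/4}$ and $\lambda_{AY}=0$, then (3) gives $T\Rightarrow\mathcal N(0,1)$. The cosine test has limiting power $\alpha$.
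- If $\lambda_A=n$, $\lambda_Y=p^{1/4}$ and $\lambda_{AY}^2=\lambda_A\lambda_Y$, the outcome $F$-test in the IUT has noncentrality at most $\lambda_Y=o(\sqrt\kappa)$. The IUT has limiting power at most $\alpha$.

### S6 Proof of Proposition 5

Direct multiplication gives
$$Q_AKQ_AK^{-1}A=-\frac{A^\top K^{-1}A}{\|A\|^2}\,Q_AKA.$$
So the first dual path vector is a negative multiple of $Q_AK^{-1}A$.

*Item 1.* Almost surely, $K/p\to I+ff^\top$ on $\mathcal E$ and $\mu_Y\to bf$. Moreover,
$$Q_A(I+ff^\top)^{-1}A=-\frac{f^\top A}{1+\|f\|^2}\,Q_Af,$$
which is nonzero almost surely. Given $A$, the limit of $|\tilde T|$ is therefore the absolute value of a noncentral $t(N-2)$ variable with noncentrality $b\|Q_Af\|$. It diverges in probability as $b\to\infty$.

*Item 2.* In orthonormal coordinates on $\mathcal E$, write $K/N=K_0+\omega gg^\top$. Here $g\sim\mathcal N(0,I/N)$ is parallel to $\mu_Y$, and $NK_0$ is an independent standard Wishart matrix with $p-1$ degrees of freedom.

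By Marchenko and Pastur (1967) and Bai and Yin (1993), $\|K_0^{-1}\|=O_P(1)$ and
$$N^{-1}\operatorname{tr}K_0^{-1}\to m_1=\frac1{y-1},\qquad N^{-1}\operatorname{tr}K_0^{-2}\to m_2=\frac{y}{(y-1)^3}.$$
The rank-one term does not change these limits, and $g^\top K_0^{-j}g\to m_j$ for $j=1,2$.

Let $B$ be $(K/N)^{-1}$ minus its mean eigenvalue times the identity, scaled so that $\operatorname{tr}B^2=N$. Then $\|B\|=O_P(1)$. The Sherman–Morrison formula gives $(K/N)^{-1}g=K_0^{-1}g/(1+\omega g^\top K_0^{-1}g)$. With $\zeta=1/(1+\omega m_1)$,
$$\|Bg\|^2\to\frac{\zeta^2m_2-2\zeta m_1^2+m_1^2}{m_2-m_1^2}=\frac{(y-1)(y-1+\omega^2)}{(y-1+\omega)^2}.$$

The vector $Q_AK^{-1}A$ is a positive multiple of $Q_ABA$. Under $H_A$, $A$ is standard Gaussian and independent of $(X,Y)$. Thus $A^\top BA/\|A\|^2=O_P(N^{-1/2})$, $\|BA\|^2/N\to1$ and $A^\top Y=O_P(\|Y\|)$. It follows that
$$\tilde T=-\frac{Y^\top BA}{\|Y\|}+o_P(1).$$
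Given $(X,Y)$, the leading term is centred normal with variance $\|BY\|^2/\|Y\|^2$. This variance tends in probability to $1-\nu+\nu\lim\|Bg\|^2$. ∎
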